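# First-Order Secret Key Capacity of Binary Wiretap Channels with Weak or Strong BEC/BSC Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the secret key bounds of Bassi, Piantanida, and Shamai can be improved in their binary model once the less-noisy conditions fail. The main channel is noiseless and is used at least once per source symbol, and the eavesdropper's channel is symmetric. We determine the contribution of the BEC/BSC sources to the key capacity, to first order, in two limits. For nearly noiseless sources, the two-layer separate scheme is optimal. For very noisy sources, its second layer is worthless and a hybrid scheme is optimal. In the latter limit, with a BSC of crossover probability $\zeta$ at the eavesdropper, separate coding is first-order optimal for every ratio of source qualities if and only if $\zeta\ge 0.0753\ldots$. The known outer bound is loose in both limits. The main tool is a new inequality for discrete memoryless channels: to first order, the strong data processing constant can be applied to the signal-to-noise ratio of weak side information.

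## I. Introduction

Two users, Alice and Bob, can obtain a secret key from a channel that is noisier for the eavesdropper, Eve, than for Bob [2]. They can also obtain one from correlated observations [3], [4]. When both resources are present, they compete: the messages that reconcile the observations must cross the same channel that produces secret bits.

Bassi, Piantanida, and Shamai [1] give inner and outer bounds for this problem, which agree under less-noisy conditions. They illustrate their scheme with a binary model in which Bob observes Alice's source through a binary erasure channel (BEC) and Eve observes it through a binary symmetric channel (BSC). The scheme gains over earlier ones only where the less-noisy conditions fail, and there the bounds do not agree. We close this gap, to first order, at both ends of the range of source qualities.

### A. Related Work

The combined model is due to Khisti *et al.* [5] and Prabhakaran *et al.* [6], whose capacity results assume degraded components. Their separate schemes describe the source with one layer, and [1] adds a second.

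Hybrid schemes, which correlate the channel input with the source letter by letter, appear in [6], [7] and the conference version of [1]. Bunin *et al.* [8] give an inner bound containing both kinds of scheme for matched bandwidths. That analog transmission can beat digital transmission under a secrecy criterion was shown, for source transmission, by Villard *et al.* [9]. The rates achieved below are evaluations of known schemes. Our contribution is the converses.

The main proof borrows several tools:

- hypercontractivity in its relative entropy form [10], [11];
- the I-MMSE identity [12];
- interpolation and replicas from spin glass theory [13];
- the removal of correlations by a small side observation [14], [15];
- the choice of a scale by pigeonhole, as in regularity lemmas [16].

### B. Contributions and Organization of the Paper

Theorem 1 shows that, for weak side information, the noise of Eve's channel can be transferred to her source observation, whatever the encoder. Theorem 2 deduces the first-order capacity of the binary model for weak sources. Theorem 3, which is more elementary, does the same for strong sources. Proposition 2 says exactly when the inner bound of [1] can be improved at first order in the weak limit.

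Section II gives the model and the known bounds. Section III states the results, and Section IV compares them with those bounds. Section V proves Theorem 1, and Section VI concludes. The remaining proofs are in the appendices.

### Notation and Conventions

Logarithms are natural, $h$ is the binary entropy function, and $[x]^+=\max\{x,0\}$. Bits take values in $\{\pm1\}$. A BSC of *correlation* $\sigma$ has crossover probability $(1-\sigma)/2$. We write $\hat f$ for the upper concave envelope of a function $f$ on $[-1,1]$. Let
$$\phi(x)=\ln2-h\Big(\frac{1-x}2\Big)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$
For $x,y\in[-1,1]$, the series gives
$$\frac{x^2}2\le\phi(x)\le\frac{x^2}2+\frac{x^4}5,\qquad \frac{\phi(x)\phi(y)}{\ln 2}\le\phi(xy)\le x^2\phi(y). \tag{1}$$
The third inequality is Chebyshev's sum inequality for the nonincreasing sequences $x^{2j}$ and $y^{2j}$.

## II. Preliminaries

### A. Problem Definition

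Alice observes a uniform $A^n\in\{\pm1\}^n$. Bob observes $B^n$, its image through a BEC with erasure probability $\beta\in[0,1]$. Eve observes $E^n$, its image through a BSC with crossover probability $\epsilon\in(0,\frac12)$. We put $\sigma=1-2\epsilon$.

Using $A^n$ and local randomness, Alice produces a key $K$ and an input $X^m\in\{\pm1\}^m$. Bob receives $Y^m=X^m$. Eve receives $Z^m$ through a memoryless symmetric channel. In each use, a finitely valued state $\Xi\in[0,1]$ is drawn independently, and Eve sees $\Xi$ together with the output of a BSC of correlation $\Xi$. Define
$$\rho=\sqrt{\mathbb E\,\Xi^2},\qquad C_s=\ln2-\mathbb E\,\phi(\Xi),$$
and assume $0<\rho<1$. The model of [1, Sec. IV] is the case $\Xi=\rho=1-2\zeta$.

As in [1], a rate $R$ is achievable if there are codes with $m\le(\eta+o(1))n$ and key alphabet of size $e^{nR}$ such that:

- Bob recovers $K$ with vanishing error probability;
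- $H(K)\ge nR-o(n)$; and,
- $I(K;Z^mE^n)=o(n)$.

We assume $\eta\ge1$ throughout. The secrecy capacity of the channel is $C_s$, so we define the *source gain*
$$\Delta=\sup\{R: R\text{ is achievable}\}-\eta C_s .$$

If $W-A-(B,E)$ is a Markov chain and $\mu=\mathbb E[A|W]$, then
$$I(W;B)=(1-\beta)\,\mathbb E\phi(\mu),\qquad I(W;E)=\mathbb E\phi(\sigma\mu). \tag{2}$$
Their difference is $\mathbb E\psi(\mu)$, where $\psi(x)=(1-\beta)\phi(x)-\phi(\sigma x)$. By (1),
$$-\beta\,\phi(x)\le\psi(x)\le\Big(\frac{h(\epsilon)}{\ln2}-\beta\Big)\phi(x). \tag{3}$$

Let $\nu_X$ be the uniform input law and $\nu_Z$ the corresponding output law. Write
$$d(X^m|W)=D(P_{X^m|W}\,\|\,\nu_X^{m}\,|\,P_W),$$
and define $d(Z^m|W)$ in the same way. We omit $W$ when it is constant. For $W-X^m-Z^m$,
$$H(X^m|Z^mW)=mC_s-d(X^m|W)+d(Z^m|W), \tag{4}$$
$$d(Z^m|W)\le\rho^2\,d(X^m|W). \tag{5}$$
Identity (4) follows from $I(X^m;Z^m|W)=m\,\mathbb E\phi(\Xi)-d(Z^m|W)$. For $m=1$, the strong data processing inequality (5) follows from $\mathbb E\phi(\Xi x)\le\rho^2\phi(x)$. It extends to all $m$ by letting $\delta\to0$ in Lemma 1 below.

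### B. Known Bounds

*Separate coding* [1, Thm. 2]. For Markov chains $U-V-A-(B,E)$ and $Q-T-X-(Y,Z)$, the rate
$$\eta\big[I(T;Y|Q)-I(T;Z|Q)\big]+I(V;B|U)-I(V;E|U) \tag{6}$$
is achievable provided that
$$I(U;A|B)\le\eta I(Q;Y),\qquad I(V;A|B)\le\eta I(T;Y). \tag{7}$$
Let $\Delta_{\rm in}$ be the best resulting source gain. With $U$ constant, the best gain is the one-layer value
$$\Delta_{\rm 1L}=\max\psi=[h(\epsilon)-\beta\ln2]^+.$$

*Hybrid coding* [7, Thm. 1], [6, Thm. 1]. For $\eta=1$ and any $p(t,x|a)$ with $I(T;A)<I(T;YB)$, the following rate is achievable:
$$I(T;YB)-I(T;ZE). \tag{8}$$

*Outer bound* [1, Thm. 1]. In our model its rate constraint is inactive, and it reads
$$\Delta\le\Delta_{\rm out}=\max_{U-V-A}\big[I(V;B|U)-I(V;E|U)\big]=\max_u\big[\hat\psi(u)-\psi(u)\big].$$

The capacity results of [1] cover $1-\beta\ge\sigma^2$, where $B$ is less noisy than $E$, and $\beta=1$. They do not cover $0<1-\beta<\sigma^2$.

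## III. Main Results

### A. Noise Transfer

Let $\tilde E^n$ be obtained by passing $E^n$ through an independent BSC of correlation $\rho$. It is an observation of $A^n$ with correlation $\rho\sigma$. The first theorem is not restricted to the channels of Section II.

**Theorem 1.** *Consider any discrete memoryless channel $p(z|x)$ on finite alphabets, and an input law $\nu_X$ of full support with output law $\nu_Z$. Let $\rho\in(0,1)$ satisfy $D(P_Z\|\nu_Z)\le\rho^2D(P_X\|\nu_X)$ for every input law $P_X$. There is a function $\omega$, depending only on these data, with $\omega(\sigma)\to0$ as $\sigma\to0$, such that*
$$d(Z^m|E^n)\le d(X^m|\tilde E^n)+n\,\sigma^2\omega(\sigma) \tag{9}$$
*for all $n$, all $m$, and all encoders $p(x^m|a^n)$.*

*Proof:* See Section V. ∎

*Remark 1.* For a BSC of correlation $\rho$ and uniform $\nu_X$, inequality (9) becomes
$$H(Z^m|E^n)\ge H(X^m|\tilde E^n)-n\cdot o(\sigma^2).$$
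The two entropies are equal when $X^n=A^n$, so the correlation $\rho\sigma$ cannot be lowered by a constant factor. The error term cannot be dropped, as $n=2$, $m=1$, $X=A_1A_2$ shows.

*Remark 2.* The difficulty is the uniformity in $n$. Let $X^n$ be $A^n$ multiplied coordinatewise by a random word of a typical random code of rate $r$. By channel coding and soft covering, $\frac1nd(X^n|E^n)\to[\phi(\sigma)-r]^+$. The kink can sit at an arbitrarily small $\sigma$, so no Taylor expansion at $\sigma=0$ is uniform over encoders. For $r=\phi(\rho\sigma)$, inequality (5) bounds $\frac1nd(Z^n|E^n)$ by a quantity of order $\sigma^2$, while (9) gives $o(\sigma^2)$.

### B. Weak Sources

**Theorem 2.** *In the model of Section II, let*
$$\Gamma=\max_{0\le u\le1}\big\{\hat\psi(u)+\phi(\rho\sigma u)-(1-\beta)\phi(u)\big\}.$$
*For all $\beta\in[0,1]$ and $\eta\ge1$,*
$$\Gamma\le\Delta\le\Gamma+\sigma^2\omega(\sigma),$$
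*where $\omega$ depends only on Eve's channel and vanishes as $\sigma\to0$.*

*Proof:* The lower bound uses (8), with a channel input that is a noisy copy of the source. The upper bound uses Theorem 1 to remove the channel from the converse. The details are in Appendices A and B. ∎

The second layer of the separate scheme is of no use in this regime.

**Proposition 1.** *If $\sigma^2\le1-\rho^2$, then $\Delta_{\rm in}=\Delta_{\rm 1L}$.*

*Proof:* By (4) and (5),
$$I(T;Y|Q)-I(T;Z|Q)\le H(X|ZQ)\le C_s-(1-\rho^2)I(Q;Y).$$
By (1) and (2), $I(U;E)\le\sigma^2I(U;A)$. Hence the source term of (6) satisfies
$$\big[I(V;B)-I(V;E)\big]+\big[I(U;E)-I(U;B)\big]\le\Delta_{\rm 1L}+\sigma^2I(U;A|B).$$
The first constraint in (7) now gives $\Delta_{\rm in}\le\Delta_{\rm 1L}$. The reverse inequality is immediate. ∎

### C. Strong Sources

**Theorem 3.** *In the model of Section II, for all $\epsilon$, $\beta$, and $\eta\ge1$,*
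$$\Delta\le\big[h(\epsilon)-(1-\rho^2)\beta\ln2\big]^+. \tag{10}$$
*For a fixed channel and $\epsilon\to0$, the separate scheme attains this bound up to $O(\epsilon\ln\ln\frac1\epsilon)=o(h(\epsilon))$, uniformly in $\beta$ and $\eta$.*

*Proof:* See Appendices A and B. ∎

*Remark 3.* The key capacity is therefore exactly $\eta C_s$ whenever $(1-\rho^2)\beta\ln2\ge h(\epsilon)$. For $\beta<1$, no less-noisy condition of [1] applies in this region.

## IV. Comparison with the Known Bounds

### A. The Two Limits

In the *weak limit*, $1-\beta=c\sigma^2$ with $c\ge0$ fixed and $\sigma\to0$. By (1), $\psi/\sigma^2$ converges uniformly to $\psi_c(x)=c\phi(x)-x^2/2$. Theorem 2 therefore gives
$$\frac{\Delta}{\sigma^2}\to\gamma_\rho(c)=\max_{0\le u\le1}\Big\{\hat\psi_c(u)+\frac{\rho^2u^2}2-c\phi(u)\Big\}. \tag{11}$$

In the *strong limit*, $\beta\ln2=b\,h(\epsilon)$ with $b\ge0$ fixed and $\epsilon\to0$. Eventually $1-\beta\ge\rho^2\sigma^2$, and then (1) gives $\Gamma=\Delta_{\rm 1L}$. Table I collects the limits. Its last entry is verified in Appendix B.

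**Table I.** First-order source gains.

| | Weak limit, gain$/\sigma^2$ | Strong limit, gain$/h(\epsilon)$ |
|---|---|---|
| One layer | $[c\ln2-\frac12]^+$ | $[1-b]^+$ |
| Two layers [1] | $[c\ln2-\frac12]^+$ | $[1-(1-\rho^2)b]^+$ |
| Hybrid gain $\Gamma$ | $\gamma_\rho(c)$ | $[1-b]^+$ |
| **Capacity** | $\gamma_\rho(c)$ | $[1-(1-\rho^2)b]^+$ |
| Outer bound [1] | $\gamma_1(c)$ | $1$ |

### B. A Threshold for Separate Coding

Let $c_0=1/(2\ln2)$.

**Proposition 2.** *For $c\ge c_0$,*
$$\gamma_\rho(c)=c\ln2-\frac12+\max_{0\le u\le1}\Big\{\frac{\rho^2u^2}2-c\phi(u)\Big\}. \tag{12}$$
*Moreover:*

1. *If $\rho^2\le c_0$, then $\gamma_\rho(c)=[c\ln2-\frac12]^+$ for every $c$.*
2. *If $\rho^2>c_0$, then $\gamma_\rho(c)>[c\ln2-\frac12]^+$ exactly on an interval $(c_1,\rho^2)$, with $c_1<c_0$.*
3. *For every $c\in(0,1)$, $\gamma_\rho(c)<\gamma_1(c)$.*

*Proof:* By (1), $\psi_c(x)\le x^2\psi_c(1)$. For $c\ge c_0$, the envelope $\hat\psi_c$ is thus the constant $\psi_c(\pm1)=c\ln2-\frac12$, which gives (12). Again by (1), the maximum in (12) is positive if and only if $c<\rho^2$.

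The function $\gamma_\rho$ is continuous and $\gamma_\rho(0)=0$. It is nondecreasing because Bob can erase symbols himself. Claims 1 and 2 follow.

Claim 3 is clear if the maximum in (11) is attained at some $u>0$. Otherwise $\gamma_\rho(c)=\max\psi_c$, which we compare with $\gamma_1(c)=\max(\hat\psi_c-\psi_c)$.

- If $c_0\le c<1$, then $\hat\psi_c\equiv\max\psi_c$, and $\psi_c(u)<0$ for small $u>0$.
- If $0<c<c_0$, then $\max\psi_c=0$, and $\psi_c$ is not concave because $\psi_c''(x)=c/(1-x^2)-1$.

In both cases $\gamma_1(c)>\max\psi_c$. ∎

For a BSC at Eve, the condition $\rho^2\le c_0$ is
$$\zeta\ge\frac12\Big(1-\frac1{\sqrt{2\ln2}}\Big)=0.0753\ldots$$
The value $\zeta=0.01$ used in [1] lies below this threshold. At $c=c_0$, separate coding then has first-order gain $0$, the true gain is about $0.042\,\sigma^2$, and the outer bound of [1] is about $0.055\,\sigma^2$.

## V. Proof of Theorem 1

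We first replace the binary observations by Gaussian ones. We then replace $A^n$ by an estimate formed from $Z^m$ and a low-rate hint. Finally, we interpolate between observing this estimate and observing $\rho A^n$, and bound the derivative along the path by hypercontractivity.

In this section $A,E,\tilde E,X,Z$ denote whole vectors. For random vectors in $\mathbb R^n$, put $\langle S,S'\rangle=\frac1n\mathbb E[S\cdot S']$ and $\|S\|^2=\langle S,S\rangle$. Each noise vector $N$ is standard Gaussian and independent of everything introduced before it.

### A. Tools

The first lemma is an entropic form of a theorem of Ahlswede and Gács [10]; see also [11]. Appendix C contains a proof.

**Lemma 1.** *Let $\nu(x,z)=\nu_X(x)p(z|x)$. For every $\delta\in(0,1]$ there is $\Lambda\ge2$ such that, for all $m$ and every law $P$ of $(X,Z)$,*
$$D(P_Z\|\nu_Z^m)\le(\rho^2+\delta)D(P_X\|\nu_X^m)+\Lambda\big[D(P\|\nu^m)-D(P_X\|\nu_X^m)\big].$$

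Let $S$ be a bounded random vector, let $W$ and $L$ be arbitrary random variables, and let $O=\sqrt t\,S+N$. Define
$$q_t(S|W)=\|\mathbb E[S|W,O]\|^2,$$
$$D_t(S|W)=\tfrac1nD(P_{O|W}\|P_N|P_W)=\tfrac t2\|S\|^2-\tfrac1nI(S;O|W).$$
The I-MMSE identity [12] states that $\frac{d}{dt}D_t=\frac12q_t$. Since $q_t$ is nondecreasing,
$$\tfrac t2\|\mathbb E[S|W]\|^2\le D_t(S|W)\le\tfrac t2\,q_t(S|W). \tag{13}$$
The chain rule and data processing give
$$D_t(S|W,L)-D_t(S|W)=\tfrac1nI(L;O|W)\le\min\big\{\tfrac1nI(L;S|W),\ \tfrac t2\|S\|^2\big\}. \tag{14}$$
Combining (13) and (14),
$$\tfrac t2\|\mathbb E[S|W,L]\|^2\le D_t(S|W)+\tfrac1nI(L;S|W). \tag{15}$$

For $S_0,S_1\in[-1,1]^n$ and $\lambda\in[0,1]$, consider the pair of observations
$$O_\lambda=\big(\sqrt{(1-\lambda)t}\,S_0+N_0,\ \sqrt{\lambda t}\,S_1+N_1\big).$$
Its signal energy is at most $nt$, so $I(L;O_\lambda|W)\le nt/2$ as in (14). Furthermore,
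$$D_t(S_1|W)-D_t(S_0|W)=\frac t2\int_0^1\Big(\|\mathbb E[S_1|W,O_\lambda]\|^2-\|\mathbb E[S_0|W,O_\lambda]\|^2\Big)d\lambda. \tag{16}$$
To see this, view the normalized conditional divergence of the pair from pure noise as a function of the two signal-to-noise ratios. Conditioning on one observation and applying I-MMSE to the other shows that its partial derivatives are $\frac12\|\mathbb E[S_j|W,O_\lambda]\|^2$. They are continuous by Bayes' formula and dominated convergence. Integrating along the segment gives (16).

**Lemma 2.** *If $W-A-E$ and $t=\sigma^2$, then $\big|\frac1nI(W;E)-D_t(A|W)\big|\le t^2/2$.*

*Proof:* Let $g(\mu)$ be the divergence from $\mathcal N(0,1)$ of $\sqrt t\,S+N$, where $S$ is a single sign of mean $\mu$. Pinsker's inequality gives
$$q_t(S)\le\mu^2+2I(S;\sqrt t\,S+N)\le\mu^2+t.$$
By (13) and (1), both $g(\mu)$ and $\phi(\sigma\mu)$ lie in $[t\mu^2/2,\ t\mu^2/2+t^2/2]$.

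Replace the coordinates of $O=\sqrt tA+N$ by those of $E$ one at a time, changing the reference law of each from Gaussian to uniform. The conditional divergence given $W$ starts at $nD_t(A|W)$ and ends at $I(W;E)$. By the chain rule, step $i$ changes it by $\mathbb E[\phi(\sigma\mu_i)-g(\mu_i)]$, where $\mu_i=\mathbb E[A_i|W,E^{i-1},O_{i+1}^n]$. ∎

### B. Reduction to Gaussian Observations

Fix $\delta$ and $\Lambda$ as in Lemma 1, and an integer $k\ge2$. Put $\kappa=k^{-1/2}$ and assume
$$t=\sigma^2\le(1-\rho^2)\,k^{-k-1}.$$
We prove (9) with $\delta+16\Lambda\kappa$ in place of $\omega(\sigma)$. This suffices, because $\delta$ and then $k$ are arbitrary. (For larger $\sigma$, (17) below shows that $\omega(\sigma)=1$ is admissible.)

By (5),
$$d(Z|E)-d(X|\tilde E)\le-(1-\rho^2)\,d(X)+I(Z;E)-I(X;\tilde E). \tag{17}$$
Since $I(Z;E)\le I(A;E)\le nt$, the right side is negative when $d(X)>n/k$. We may therefore assume
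$$d(X)\le n\kappa^2. \tag{18}$$
Apply Lemma 2 to both $E$ and $\tilde E$. The total error is at most $t^2\le t\kappa$, so it remains to show that
$$D_t(A|Z)\le D_t(\rho A|X)+t(\delta+15\Lambda\kappa). \tag{19}$$

### C. Choice of the Hint

The function $p(s)=q_s(A|X)+q_s(A|Z)$ is nondecreasing with values in $[0,2]$. Hence some $\tau\in\{t,kt,\dots,k^{k-1}t\}$ satisfies $p(k\tau)-p(\tau)\le2/k$. Note that $t\le\tau$ and $k\tau\le\kappa^2$. Define
$$J=\sqrt\tau A+N,\qquad F=F(X,J)=\mathbb E[A|X,J],\qquad G=G(Z,J)=\mathbb E[A|Z,J].$$
Further information of the same order as the hint $J$ barely improves these estimates.

**Lemma 3.** *Let $W$ be $X$ or $Z$. If $I(J,L;A|W)\le2n\tau$, then*
$$\big\|\mathbb E[A|W,J,L]-\mathbb E[A|W,J]\big\|\le3\kappa.$$

*Proof:* Apply (15) and (13) at signal-to-noise ratio $k\tau$:
$$\|\mathbb E[A|W,J,L]\|^2\le q_{k\tau}(A|W)+\frac4k\le\|\mathbb E[A|W,J]\|^2+\frac6k.$$
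The claim follows from Pythagoras' theorem. ∎

Use (16) with $S_0=G$, $S_1=A$, and $W=Z$. We have $I(J,O_\lambda;A|Z)\le n\tau/2+nt/2$, so Lemma 3 and the tower property give $\|\mathbb E[A-G|Z,O_\lambda]\|\le3\kappa$. The integrand in (16) is then at most $6\kappa$. Together with (14), this gives
$$D_t(A|Z)\le D_t(G|Z)+3\kappa t\le D_t(G|X,Z)+3\kappa t. \tag{20}$$

### D. Interpolation

Now use (16) with $S_0=\rho A$, $S_1=G$, and $W=(X,Z)$. Fix $\lambda$ and write
$$\Omega=(X,Z,O_\lambda),\qquad a=\mathbb E[A|\Omega],\qquad w=\mathbb E[G|\Omega].$$
We will prove that
$$\|w\|^2\le\rho^2\|a\|^2+\delta+27\Lambda\kappa. \tag{21}$$
The chain $A-X-Z$ gives $D_t(\rho A|X,Z)=D_t(\rho A|X)$. Hence (16), (20), and (21) imply (19).

### E. Replicas

Given $\Omega$, draw $J_1,\dots,J_k$ independently from $P_{J|\Omega}$, and independently of $(A,J)$. Let $M=(J_1,\dots,J_k)$. Then
$$I(J_l;\Omega)=I(J;X,Z)+I(J;O_\lambda|X,Z)\le n\tau,\qquad I(M;\Omega)\le kn\tau\le n\kappa^2, \tag{22}$$
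where the second bound uses the conditional independence of the $J_l$. We draw two consequences.

First, $a$ is almost a function of $(X,M)$. Since $I(Z;A|X)=0$, we have $I(J,Z,O_\lambda;A|X)\le n\tau$. Lemma 3 with $L=(Z,O_\lambda)$ and the tower property give $\|a-\mathbb E[F|\Omega]\|\le3\kappa$. The average $\frac1k\sum_lF(X,J_l)$ is within $\kappa$ of $\mathbb E[F|\Omega]$ in norm, because its terms are conditionally i.i.d. with that mean. Therefore
$$\|\mathbb E[a|X,M]\|^2\ge\|a\|^2-16\kappa^2. \tag{23}$$

Second, $(Z,M)$ predicts a part of $a$ whose norm is almost $\|w\|$. Let $G_l=G(Z,J_l)$. By conditional independence,
$$\langle G,G_1\rangle=\|w\|^2,\qquad\langle A,G_1\rangle=\langle a,w\rangle.$$
Also $I(J,J_1;A|Z)\le n\tau/2+I(J_1;\Omega)\le2n\tau$. Lemma 3 with $L=J_1$ gives
$$\|w\|^2-\langle a,w\rangle=\big\langle G-\mathbb E[A|Z,J,J_1],\,G_1\big\rangle\le3\kappa.$$
The average $\bar G=\frac1k\sum_lG_l$ is a function of $(Z,M)$. It satisfies $\langle a,\bar G\rangle=\langle a,w\rangle$ and $\|\bar G\|^2\le\|w\|^2+\kappa^2$. Thus
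$$\|\mathbb E[a|Z,M]\|^2\ge2\langle a,\bar G\rangle-\|\bar G\|^2\ge\|w\|^2-7\kappa. \tag{24}$$

### F. Contraction

To compare (23) with (24), introduce one more observation, $Q=\sqrt\kappa\,a+N$. By (14),
$$I(Q;X)\le I(Q;X,Z)\le\tfrac{n\kappa}2\|a\|^2. \tag{25}$$
We have $\mathbb E[a|Q]=\mathbb E[A|Q]$. Since the coordinates of $A$ are independent and uniform,
$$\|\mathbb E[A|Q]\|^2\le\tfrac2n\sum_iI(A_i;Q)\le\tfrac2nI(A;Q)\le\kappa.$$
So $D_\kappa(a)\le\kappa^2/2$ by (13). For $W$ equal to $X$ or $Z$, it follows from (14), (15), and (22) that
$$\tfrac1nI(Q;W)=D_\kappa(a|W)-D_\kappa(a)\ge\tfrac\kappa2\|\mathbb E[a|W,M]\|^2-\tfrac32\kappa^2. \tag{26}$$
Taking $W=X$ and using (23) and (25), we obtain
$$\tfrac1nI(Q;Z|X)\le8\kappa^3+\tfrac32\kappa^2\le10\kappa^2. \tag{27}$$

Apply Lemma 1 to the conditional law of $(X,Z)$ given $Q$, and average over $Q$. Since $D(P_{XZ}\|\nu^m)=d(X)$, this gives
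$$I(Q;Z)\le(\rho^2+\delta)\big[d(X)+I(Q;X)\big]+\Lambda\,I(Q;Z|X).$$
Bound the left side by (26) with $W=Z$, and the right side by (18), (25), and (27). After division by $n\kappa/2$,
$$\|\mathbb E[a|Z,M]\|^2\le\rho^2\|a\|^2+\delta+(7+20\Lambda)\kappa.$$
With (24) and $\Lambda\ge2$, this proves (21), and hence Theorem 1. ∎

## VI. Summary and Concluding Remarks

We determined the first-order source gain in the binary model of [1], for weak and for strong sources and for any finite symmetric channel at Eve with $0<\rho<1$. For strong sources, the two-layer scheme cannot be improved at first order. For weak sources, it can be improved for some ratio of source qualities exactly when $\rho^2>1/(2\ln2)$, and (11) gives the full extent of the improvement. The outer bound of [1] is loose at first order for every $0<c<1$ and every $b>0$.

Apart from the region of Remark 3, these characterizations are asymptotic. The proof of Theorem 1 needs $\sigma^2<k^{-k-1}$ for a relative error no smaller than $k^{-1/2}$, so it gives no useful numerical bound at moderate $\sigma$. We do not determine the capacity curve for the parameters $\zeta=0.01$, $\epsilon=0.05$ plotted in [1].

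## Appendix A: Upper Bounds in Theorems 2 and 3

We again omit the superscripts of whole vectors. For an achievable rate $R$,
$$\begin{aligned}
nR-o(n)&\le I(K;XB)-I(K;ZE)\\
&=I(K;B|X)-I(K;E|X)+I(K;X|ZE)\\
&\le mC_s+\big[I(KX;B)-I(KX;E)\big]+\big[d(Z|E)-d(X|B)\big],
\end{aligned} \tag{28}$$
where

- the first line uses uniformity, secrecy, and Fano's inequality;
- the second uses the Markov chain $(K,E)-X-Z$; and,
- the third uses $I(K;X|ZE)\le H(X|ZE)$, identity (4), and $d(X|E)-d(X|B)=I(X;E)-I(X;B)$.

For any $W$ generated from $A$, telescoping as in [17] and the independence of the source letters give
$$I(W;B)-I(W;E)=\sum_{i=1}^n\big[I(W_i;B_i)-I(W_i;E_i)\big],\qquad W_i=(W,B^{i-1},E_{i+1}^n). \tag{29}$$
Here $W_i-A_i-(B_i,E_i)$ is a Markov chain. The same identity holds with $\tilde E$ in place of $E$. By (2), the first bracket in (28) equals $\sum_i\mathbb E\psi(v_i)$, where
$$v_i=\mathbb E[A_i|K,X,B^{i-1},E_{i+1}^n].$$

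*Theorem 2.* By Theorem 1 and (29), the second bracket in (28) is at most
$$I(X;\tilde E)-I(X;B)+n\sigma^2\omega(\sigma)=\sum_i\mathbb E\big[\phi(\rho\sigma u_i)-(1-\beta)\phi(u_i)\big]+n\sigma^2\omega(\sigma),$$
where $u_i=\mathbb E[A_i|X,B^{i-1},\tilde E_{i+1}^n]$.

Since $\tilde E$ is obtained from $E$ by independent noise, $u_i$ is a conditional expectation of $v_i$. Jensen's inequality gives $\mathbb E\psi(v_i)\le\mathbb E\hat\psi(u_i)$. All the functions involved are even, so each index $i$ contributes at most $\Gamma$. Thus $\Delta\le\Gamma+\sigma^2\omega(\sigma)$.

*Theorem 3.* By (5) and (29), the second bracket in (28) is at most
$$\rho^2\big[d(X|E)-d(X|B)\big]=-\rho^2\sum_i\mathbb E\psi(u_i'),$$
where $u_i'=\mathbb E[A_i|X,B^{i-1},E_{i+1}^n]$. Convexity gives $\mathbb E\phi(u_i')\le\mathbb E\phi(v_i)$. Using both sides of (3),
$$\mathbb E\psi(v_i)-\rho^2\,\mathbb E\psi(u_i')\le\Big(\frac{h(\epsilon)}{\ln2}-(1-\rho^2)\beta\Big)\mathbb E\phi(v_i).$$
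Since $0\le\phi\le\ln2$, this proves (10). ∎

## Appendix B: Lower Bounds in Theorems 2 and 3

*Theorem 2.* It suffices to take $\eta=1$, since additional channel uses can carry an independent key at rate $C_s$ [2]. If $\beta=1$, then $\psi$ is concave and $\Gamma=0$, so assume $\beta<1$.

Fix $u\in[0,1)$. Choose a finitely valued $v\in[-1,1]$ with $\mathbb Ev=u$ and $\mathbb E\psi(v)=\hat\psi(u)$. Let $X$ be an independent uniform sign, put $T=(X,v)$, and draw $A$ with $\mathbb E[A|T]=Xv$. Then $A$ is uniform, so this defines an admissible $p(t,x|a)$. We have
$$\begin{aligned}
I(T;YB)&=I(T;B)+\ln2-(1-\beta)\phi(u),\\
I(T;ZE)&=I(T;E)+\mathbb E\phi(\Xi)-\mathbb E\phi(\Xi\sigma u).
\end{aligned}$$
The condition for (8) holds because
$$I(T;A)-I(T;B)\le\beta\ln2<\ln2-(1-\beta)\phi(u).$$
The function $\phi(x)$ is convex in $x^2$, so $\mathbb E\phi(\Xi\sigma u)\ge\phi(\rho\sigma u)$. The rate (8) is therefore at least
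$$C_s+\hat\psi(u)+\phi(\rho\sigma u)-(1-\beta)\phi(u).$$
Continuity covers $u=1$.

*Theorem 3.* We may assume that the right side of (10) is positive, so that $\beta=O(\epsilon\ln\frac1\epsilon)$. In (6), take $T=X$ uniform and $V=A$. Let $U$ be the image of $A$ through a BSC with crossover probability $p=1/\ln\frac1\epsilon$. Let $Q$ be the image of $X$ through a BSC of correlation $y$, where $\eta\phi(y)=\beta\ln2$. Both constraints in (7) hold, because $H(A|B)=\beta\ln2$.

By (1), $\mathbb E\phi(\Xi y)\ge\rho^2y^2/2\ge\rho^2\phi(y)-\phi(y)^2$. By (4), the channel term of (6) is
$$\eta\big[C_s-\phi(y)+\mathbb E\phi(\Xi y)\big]\ge\eta C_s-(1-\rho^2)\beta\ln2-\beta^2.$$
By the concavity of $h$, the source term is
$$(1-\beta)h(p)-h\big(p+\epsilon(1-2p)\big)+h(\epsilon)\ge h(\epsilon)-\beta h(p)-\epsilon\ln\tfrac1p. \tag{30}$$
The terms $\beta^2$, $\beta h(p)$, and $\epsilon\ln\frac1p$ are all $O(\epsilon\ln\ln\frac1\epsilon)$, which proves the claim.

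Finally, (30) is a lower bound on $\Delta_{\rm out}$ for every $\beta$, and $\Delta_{\rm out}\le H(A|E)=h(\epsilon)$. Hence $\Delta_{\rm out}/h(\epsilon)\to1$ in the strong limit. ∎

## Appendix C: Proof of Lemma 1

Discard output symbols outside the support of $\nu_Z$. We claim that, for some $\Lambda_0$ and all laws $\pi,\pi'$ on the output alphabet,
$$D(\pi\|\nu_Z)\le(1+\delta)D(\pi'\|\nu_Z)+\Lambda_0\|\pi-\pi'\|_1^2. \tag{31}$$
Otherwise, choose $\pi_j,\pi_j'$ violating (31) with $\Lambda_0=j$. The divergence is bounded and continuous, so along a subsequence both laws tend to a common limit, and this limit must be $\nu_Z$. Near $\nu_Z$, we have $D(\pi\|\nu_Z)=(1+o(1))|\pi-\nu_Z|^2$ for a fixed Euclidean norm. The inequality
$$|x+y|^2\le(1+\delta/2)|x|^2+(1+2/\delta)|y|^2$$
then gives a contradiction for large $j$.

For $m=1$, apply (31) with $\pi=P_Z$ and with $\pi'$ the channel output law for the input $P_X$. By Pinsker's inequality and data processing,
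$$\|\pi-\pi'\|_1^2\le2\big[D(P\|\nu)-D(P_X\|\nu_X)\big].$$
With $\Lambda=\max\{2,2\Lambda_0\}$, the hypothesis on $\rho$ yields
$$D(P_Z\|\nu_Z)+(\Lambda-\rho^2-\delta)\,D(P_X\|\nu_X)\le\Lambda\,D(P\|\nu).$$

For general $m$, apply this to the law of $(X_j,Z_j)$ given $(X^{j-1},Z^{j-1})$, average, and sum over $j$. The right sides add up to $\Lambda D(P\|\nu^m)$. The coefficients on the left are nonnegative, so by convexity we may reduce the conditioning to $Z^{j-1}$ in the first term and to $X^{j-1}$ in the second. The chain rule completes the proof. ∎

## References

[1] G. Bassi, P. Piantanida, and S. Shamai (Shitz), "Secret key generation over noisy channels with correlated sources," arXiv:1609.08330. Conference version in *Proc. IEEE ISIT*, 2016; see also *Entropy*, vol. 21, no. 8, art. 732, 2019. Numbering refers to the arXiv version.

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

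[3] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[4] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[5] A. Khisti, S. N. Diggavi, and G. W. Wornell, "Secret-key generation using correlated sources and channels," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[6] V. M. Prabhakaran, K. Eswaran, and K. Ramchandran, "Secrecy via sources and channels," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[7] A. Khisti, S. N. Diggavi, and G. W. Wornell, "Secret-key agreement with channel state information at the transmitter," *IEEE Trans. Inf. Forensics Security*, vol. 6, 2011.

[8] A. Bunin, Z. Goldfeld, H. H. Permuter, S. Shamai (Shitz), P. Cuff, and P. Piantanida, "Key and message semantic-security over state-dependent channels," arXiv:1708.04283.

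[9] J. Villard, P. Piantanida, and S. Shamai (Shitz), "Secure transmission of sources over noisy channels with side information at the receivers," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[10] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[11] C. Nair, "Equivalent formulations of hypercontractivity using information measures," in *Proc. Int. Zurich Seminar on Communications*, 2014.

[12] D. Guo, S. Shamai (Shitz), and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[13] F. Guerra and F. L. Toninelli, "The thermodynamic limit in mean field spin glass models," *Commun. Math. Phys.*, vol. 230, 2002.

[14] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

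[15] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Relat. Fields*, vol. 176, 2020.

[16] T. Tao, "Szemerédi's regularity lemma revisited," *Contrib. Discrete Math.*, vol. 1, 2006.

[17] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.
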